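# On the Length Generalization of Selective State-Space Layers: A Pfaffian Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mamba network processes sequences of every length with one set of weights. We ask how long test sequences must be before they determine its outputs at all lengths. We prove that a length doubly exponential in the network size suffices, at any depth, for all real weights and over any vocabulary. The proof rests on a discrete Rolle theorem for recurrences with positive gates. For the polynomial variant of Mamba, in which the exponential is replaced by a Taylor polynomial, the answer depends on the parity of the degree. Even degrees obey the same bound. Odd degrees require Ackermannian length, already with two blocks and arbitrarily strong contraction.

## 1 Introduction

Mamba (Gu & Dao, 2023) is built from selective state-space (S6) layers, which are linear recurrences with input-dependent gates. Cohen-Karlik et al. (2025) study these layers through a polynomial variant. They show that the degree of an S6 layer grows with the sequence length $L$, whereas $k$ layers of linear attention have degree at most $3^k$. They also give a generalization bound that barely depends on $L$ when the gates are contractive.

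That bound compares training and test sequences of the same length. The degree calculation raises a question across lengths. Since linear attention has bounded degree, short sequences reveal everything it computes. In S6, each new length brings monomials that no shorter sequence contains. *For how long can two different Mamba networks behave identically?*

**Our contributions** are as follows. (i) Two Mamba networks that agree up to a doubly exponential length agree at all lengths. This holds for the original architecture, including softplus, SiLU, normalization and convolutions. (ii) To prove it, we bound the number of zeros of a Pfaffian function along an orbit of a positively gated system, uniformly in all real parameters. (iii) For Taylor gates of odd degree, including the cubic used by Cohen-Karlik et al., no primitive recursive bound on the length exists.

| Model | Length that determines the function |
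|---|---|
| $k$ layers of causal linear attention | at most $(3^k+1)/2$ |
| Mamba of size $s$ | at most $2^{2^{O(s^2)}}$ |
| Polynomial Mamba of size $s$, even degree | at most $2^{2^{O(s^2)}}$ |
| Polynomial Mamba, odd degree, two blocks of size $\mathrm{poly}(m)$ | at least $\mathrm{Ack}(m)$ |

## 2 Related Work

Chen et al. (2025) formalized the training length needed for exact extrapolation, which they call length complexity. Yang et al. (2026) showed that it has no computable bound for transformers viewed as language recognizers. We study the analogous quantity for real-valued outputs. Extrapolation in linear recurrent networks was analyzed by Cohen-Karlik et al. (2022). Sarrof et al. (2024) used nonnegativity of gates to rule out parity at finite precision.

The closest results concern polynomial systems. Benedikt et al. (2017) proved that testing a polynomial automaton for zeroness is not primitive recursive in general, and identified a primitive recursive subclass. Novikov & Yakovenko (1999) bounded how long an orbit of a polynomial map can stay on a hypersurface before leaving it. We know of no earlier elementary bound for deep Mamba.

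Our upper bound adapts the Rolle method of Khovanskii (1991) to discrete time and uses a variant of the stratification of Gabrielov & Vorobjov (1995). Its last step is in the spirit of escape from subvarieties (Eskin et al., 2005). Our lower bound uses the counter programs of Schnoebelen (2010), together with the idea of Benedikt et al. of multiplying a register by zero on an illegal move. The new part there is the realization by two contractive blocks, each with a single step size and a prescribed Taylor gate.

## 3 Background

**Notation.** A vocabulary is any nonempty set $V\subseteq\mathbb R^D$, finite or infinite. A network maps a nonempty sequence over $V$ to its output at the last position. The *length complexity* of a class is the least $\ell$ such that, for every $V$, two networks in the class that agree on all sequences of length at most $\ell$ agree on all sequences. Arithmetic is exact, and implied constants are absolute.

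**Mamba.** A block computes
$$X=\mathrm{SiLU}(\mathrm{Conv1D}(\mathrm{Linear}(U))),\qquad Z=\mathrm{SiLU}(\mathrm{Linear}(U)),$$
$$U'=U+\mathrm{Linear}(\mathrm{S6}(X)\odot Z),$$
optionally with normalization. The convolution is causal and acts on each channel separately.

**S6.** For channel $d\le D$ and state index $j\le N$,
$$H_t[d,j]=e^{\Delta_tA_{dj}}H_{t-1}[d,j]+\Delta_tB_t[j]X_t[d],\qquad Y_t[d]=\sum_jC_t[j]H_t[d,j],$$
where $B_t=S_BX_t$, $C_t=S_CX_t$ and $\Delta_t=\mathrm{softplus}(S_\Delta X_t)$.

**Polynomial Mamba.** Let $p_1,p_2$ be the degree-$q$ Taylor polynomials of softplus and exp at $0$. Following Cohen-Karlik et al. (2025), we take step size $\Delta_t=p_1(S_\Delta X_t)$, gate $p_2(\Delta_tA_{dj})$ and write $B_t[j]X_t[d]$. We omit activations and normalization.

For even $q$, the polynomial $p_2$ is positive, since at its minimizer $z\neq0$ it equals $z^q/q!$. For odd $q$ it is therefore strictly increasing, and it has a single real root $\zeta<0$.

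**Pfaffian functions.** A *chain* is a list of analytic functions $\phi_1,\dots,\phi_p$ on $\mathbb R^n$ such that every first partial derivative of $\phi_i$ is a polynomial in $z,\phi_1,\dots,\phi_i$. A *Pfaffian function* is a polynomial in $z$ and a chain. A tuple of such functions has *format* $(r,e)$, with $e\ge r$, if its members share a chain with $n+p\le r$ and all the polynomials involved have degree at most $2^e$. The format does not depend on the values of the coefficients.

Each of the following takes format $(r,e)$ to $(O(r),O(e))$:

- joining or composing two tuples;
- taking first derivatives, sums of squares, or determinants of size at most $r$;
- multiplying two functions, or inverting a nowhere vanishing one.

We use two published results.

**Fact 1** (Khovanskii, 1991; Gabrielov & Vorobjov, 2004, Cor. 3.3). *The common zero set of a tuple of format $(r,e)$ has at most $2^{O(re)}$ connected components.*

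**Fact 2** (Gabrielov, 1999, Thm. 6). *Let $f$ and the coefficients of a vector field $\xi$ form a tuple of format $(r,e)$, and let $\xi(z)\ne0$. On the trajectory through $z$, either $f$ vanishes identically or its order of vanishing at $z$ is at most $2^{O(re)}$.*

## 4 Theoretical Results

Section 4.1 defines the model, and Sections 4.2 and 4.3 treat positive and vanishing gates. Complete proofs are in Appendix A. The following elementary bound serves as a baseline.

**Proposition 1.** *Stacks of $k$ causal, unnormalized linear attention layers without positional encoding have length complexity at most $(3^k+1)/2$, at any width.*

### 4.1 Model

A *smooth program* is a straight-line program using real constants, $+$, $\times$, $\exp$ and $\log$, where $\log$ is applied only to quantities that are positive for all real inputs. Such programs compute softplus, SiLU, softmax, and normalization with a positive stabilizing constant.

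A program with $s$ variables and operations has format $(O(s),O(s))$. To see this, put every intermediate value in the chain, inserting $1/f$ before each $\log f$.

A *positive stack* has layers $l=1,\dots,k$ of the form
$$h^l_t=a^l(\bar U^l_t)\odot h^l_{t-1}+b^l(\bar U^l_t),\qquad U^{l+1}_t=o^l(h^l_t,\bar U^l_t).\tag{1}$$
Here $U^1_t$ is the token, $\bar U^l_t=(U^l_{t-w},\dots,U^l_t)$ is a zero-padded window, and $h_0^l=0$. The maps $a^l,b^l,o^l$ are smooth programs, and **every coordinate of $a^l$ is everywhere positive**. The *size* is the total number of variables and operations in these programs.

Mamba and polynomial Mamba of even degree are positive stacks, with size polynomial in their dimensions. This remains true with a separate step size for each channel.

### 4.2 Positive Gates

**Theorem 1.** *Consider two positive stacks of size at most $s$, with $n\ge1$ state coordinates in total, and any vocabulary $V$. If they agree on all sequences over $V$ of length at most*
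$$2^{2^{O(n^2+n\log s)}},$$
*then they agree on all sequences over $V$.*

The theorem assumes no bound on the weights, no contraction and no genericity.

Call $\sigma:\mathbb R^n\to\mathbb R^n$ *positive triangular* if
$$\sigma(z)_j=a_j(z_1,\dots,z_{j-1})\,z_j+b_j(z_1,\dots,z_{j-1}),$$
with $a_j>0$ and $b_j$ Pfaffian. Its format is that of the tuple of all $a_j,b_j$. These maps form a group. When $w=0$, each token acts on the state of a stack by such a map.

We write $\mathcal B$ for any bound of the form $2^{e(2^nr)^{O(n)}}$. This form is preserved by multiplying two bounds and by the substitution
$$(r,e)\ \mapsto\ \big(2^{O(n)}r,\ e(2^nr)^{O(n)}\big).\tag{2}$$

The proof uses four lemmas. The first is where positivity, beyond invertibility, is needed.

**Lemma 1** (discrete Rolle theorem). *Let a function $g$ and a positive triangular map $\sigma$ have format $(r,e)$. For every $z$, there are at most $\mathcal B$ integers $t$ such that exactly one of $g(\sigma^tz)$ and $g(\sigma^{t+1}z)$ is zero.*

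A positive gate preserves order in the last coordinate. An orbit can therefore cross a graph in both directions only if the graph and its image under $\sigma$ change sides in between. That event depends only on the earlier coordinates, so we can induct on $n$.

A *chart* $\nu$ consists of Pfaffian functions $g_1,\dots,g_j$ and a $j\times j$ minor $J$ of their Jacobian. It defines the analytic manifold
$$M_\nu=\{g_1=\dots=g_j=0,\ J\ne0\}.$$
Let $\mathcal F$ be a family of functions and $\Sigma$ a family of positive triangular maps. Both may be infinite, and each member has format $(r,e)$. A connected component of $M_\nu$ is *stable* if all the functions $F\in\mathcal F$ and $g_i\circ\sigma$, for $\sigma\in\Sigma$, vanish identically on it.

**Lemma 2.** *There is a set $\mathcal G$ of at most $\mathcal B$ functions, each of the format in (2), with the following property. Put $P(z)=\{g\in\mathcal G:g(z)=0\}$. Suppose that all of $\mathcal F$ vanishes at $z$ and that $P(z)\subseteq P(\sigma z)$ for all $\sigma\in\Sigma$. Then there is a chart $\nu$ such that $M_\nu$ has at most $\mathcal B$ components, and every $z'$ with $P(z')=P(z)$ lies in a stable one.*

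Together these give a uniform theorem of Skolem–Mahler–Lech type.

**Lemma 3.** *Let $F$ and a positive triangular map $\sigma$ have format $(r,e)$. For every $z$, the sequence $(F(\sigma^tz))_{t\in\mathbb Z}$ is identically zero or has at most $\mathcal B$ zeros.*

Thus repeating a token can make a new member of $\mathcal G$ nonzero while keeping the already nonzero members nonzero. This lets us pass from one token to a whole vocabulary.

**Lemma 4.** *There is $T\le\mathcal B$ with the following property. If all of $\mathcal F$ vanishes at $\gamma z_0$ for every product $\gamma$ of at most $T$ members of $\Sigma$, then it vanishes there for every $\gamma$ in the group generated by $\Sigma$.*

### 4.3 Vanishing Gates

Let $\alpha_0(c)=c+1$ and $\alpha_{i+1}(c)=\alpha_i^{c+1}(1)$, where powers denote iteration. Put $\mathrm{Ack}(m)=\alpha_m(m)$.

**Theorem 2.** *Let $q$ be odd, $0<K<1$ and $m\ge1$. There is a two-block polynomial Mamba of degree $q$, with convolution width two, a one-hot vocabulary $V$ and $D,N,|V|=O(m^3)$, such that:*

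1. *all gates have absolute value at most $K$ on all sequences over $V$;*
2. *the output is zero on every sequence shorter than $\mathrm{Ack}(m)$;*
3. *the output is nonzero on some sequence.*

The first block stores counters as ratios of two state cells and resets them through the root of $p_2$. The second block erases its state whenever the input makes an illegal move. The difficulty is that all cells of a block share one step size, so acting on one counter disturbs the others. We cancel these disturbances with a fixed sequence of further step sizes.

Comparing this network with the zero network gives the following dichotomy.

**Corollary 1.** *For fixed $q\ge1$, the length complexity of polynomial Mamba of degree $q$ is at most doubly exponential in a polynomial of the size if $q$ is even. It has no primitive recursive bound if $q$ is odd.*

## 5 Discussion

**Contraction and length.** Contraction is the hypothesis behind the length-agnostic bound of Cohen-Karlik et al. (2025). For exact extrapolation, Theorem 1 does not need it and Theorem 2 holds despite it. On this question, the cubic variant behaves very differently from the model it approximates.

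**Analytic outputs are necessary.** Let $h_t=(h_{t-1}+1)/2$. The output $\mathrm{ReLU}(h_t-1+2^{-T})$ vanishes exactly for $t\le T$. So no weight-independent bound holds with ReLU, or when only thresholded labels are observed.

**Improving the bound.** Take the counter $h_t=h_{t-1}+1$ with output $\prod_{i\le T}(h_t-i)$. A bound $2^{s^{o(1)}}$ in Theorem 1 would show that this polynomial has no circuits of size polylogarithmic in $T$. By Bürgisser (2009), the permanent would then have no constant-free arithmetic circuits of polynomial size.

## 6 Conclusions

Although the degree of an S6 layer grows with the sequence, a Mamba network is determined by sequences whose length is an elementary function of its size alone. The reason is the positivity of its gates. Taylor approximation preserves this property exactly when its degree is even. Limitations are discussed in Appendix B.

## A Proofs

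### A.1 Linear Attention

**Proof of Proposition 1.** Say that $f$ has *order* $m$ if, for some function $c$ and all $L$,
$$f(x_1\cdots x_L)=\sum_{S\subseteq[L-1],\ |S|\le m}c(x_S,x_L),$$
where $x_S$ is the subsequence indexed by $S$. Orders add under products, as one sees by grouping pairs of sets by their union. A prefix sum raises the order by one. An attention layer therefore takes order $m$ to $3m+1$, and $k$ layers give order $(3^k-1)/2$.

If $f$ has order $m$ and vanishes up to length $m+1$, then $c=0$ by induction on $|S|$. Apply this to the difference of two networks. ∎

### A.2 Positive Gates

**Proof of Lemma 1.** We prove the following by induction on $n$.

*Claim.* Let $X\subset\mathbb R^n$ be the projection of a compact set $\{(z,y):G(z,y)=0\}$, where $G$ and $\sigma$ have format $(r,e)$. Suppose an orbit segment $z_0,\dots,z_T$ avoids $X$. Then $z_t$ and $z_{t+1}$ lie in different components of $\mathbb R^n\setminus X$ for at most $\beta(n,r,e)\le2^{2^{O(n)}re}$ values of $t$.

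To deduce the lemma, fix a finite orbit segment. Choose $R>\max_t|z_t|$ and $\varepsilon>0$ smaller than every nonzero $g(z_t)^2$. Apply the claim to
$$G=(|z|^2+y^2-R^2)^2+y^2(g(z)^2-\varepsilon)^2.$$
Then $X$ consists of the sphere of radius $R$ and the points inside it where $g^2=\varepsilon$. It separates the orbit points with $g=0$ from the others.

The claim is trivial for $n=0$. For $n\ge1$, write $z=(u,v)$ with $v\in\mathbb R$, and
$$\sigma(u,v)=(\sigma'u,\ a(u)v+b(u)).$$
Put $u_{T+1}=\sigma'u_T$.

*Step 1: Smoothing.* Add a variable $y'$ and set
$$H=G^2+(|z|^2+|y|^2+y'^2-R'^2)^2,$$
with $R'$ large. Then $H$ is proper and its zero set projects onto $X$. From now on $y$ includes $y'$.

By Sard's theorem, choose $\eta>0$ that is a regular value of $H(u_t,\cdot,\cdot)$ for all $t\le T+1$ and is smaller than $\min_yH(z_t,y)$ for all $t\le T$. Define
$$N_u=\{(v,y):H(u,v,y)=\eta\},$$
$$E_u=\{v:\ \nabla_yH(u,v,y)=0\text{ for some }(v,y)\in N_u\},$$
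$$W_1=\{u:\ \nabla_{v,y}H=0\text{ somewhere on }N_u\}.$$
Let $Y_u$ be the projection of $N_u$ to the $v$-axis. By the intermediate value theorem, $Y_u$ contains the fibre of $X$ over $u$. By the choice of $\eta$, we have $v_t\notin Y_{u_t}$ and $u_t\notin W_1$.

For $u\notin W_1$, the set $N_u$ is a compact manifold with at most $\kappa=2^{O(re)}$ components, by Fact 1. The set $E_u$ consists of the critical values of $v$ on $N_u$. It has measure zero by Sard's theorem and finitely many components by Fact 1, so it is finite.

Off $W_1$, the projection of $\{H=\eta\}$ to $u$ is a proper submersion, hence locally trivial by Ehresmann's theorem. Locally, therefore, $Y_u$ is a union of at most $\kappa$ compact intervals whose endpoints lie in $E_u$ and vary continuously.

*Step 2: Separating the intervals.* Put
$$Y'_u=Y_u+[-\delta,\delta],\qquad W_2=\{u:2\delta\in E_u-E_u\}.$$
Since the sets $E_{u_t}$ are finite, we can choose a small $\delta>0$ with $v_t\notin Y'_{u_t}$ for $t\le T$ and $u_t\notin W_2$ for $t\le T+1$.

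Off $W_1\cup W_2$, the right endpoint of a thickened interval never equals the left endpoint of another. Their intersection pattern is therefore locally constant. So $Y'_u$ has a locally constant number of components, with continuous endpoints. Denote their right endpoints by $\varphi_1(u)<\varphi_2(u)<\cdots$. These lie in $E_u+\delta$.

*Step 3: The set in dimension $n-1$.* For $c\in\mathbb R$, let $W_3$ be the set of $u$ such that
$$a(u)(p+\delta)+b(u)+c=p'+\delta\quad\text{for some }p\in E_u,\ p'\in E_{\sigma'u}.$$
Choose $c$ with $|c|<\mathrm{dist}(v_t,Y'_{u_t})$ and $u_t\notin W_3$ for all $t\le T$. The second requirement excludes only finitely many values. Set
$$X'=W_1\cup W_2\cup\sigma'^{-1}W_1\cup\sigma'^{-1}W_2\cup W_3.$$
The segment $u_0,\dots,u_T$ avoids $X'$.

Each of the five sets is the projection of a compact zero set involving at most two copies of $(v,y)$. Write each system as one sum of squares, require unused variables to be zero, and multiply the five equations. This presents $X'$ as in the claim, with format $(O(r),O(e))$.

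By induction, the times $0,\dots,T$ split into at most $\beta(n-1,O(r),O(e))+1$ intervals, on each of which $u_t$ stays in one component $\Omega$ of $\mathbb R^{n-1}\setminus X'$.

*Step 4: Rolle's argument.* Consider such an interval containing at least two times. The connected sets $\Omega$ and $\sigma'\Omega$ meet, and both avoid $W_1\cup W_2$. So the same number of functions $\varphi_i$ is defined on both. Each function
$$\psi_i(u)=a(u)\varphi_i(u)+b(u)+c-\varphi_i(\sigma'u)$$
is continuous and nonzero on $\Omega$, so it has constant sign there.

Suppose $\psi_i>0$ and $v_t>\varphi_i(u_t)$. Since $a>0$, we get $v_{t+1}+c>\varphi_i(u_{t+1})$. By the choice of $c$, also $v_{t+1}>\varphi_i(u_{t+1})$. Likewise, if $\psi_i<0$, the inequality $v_t<\varphi_i(u_t)$ persists. The orbit thus crosses each $\varphi_i$ at most once during the interval.

At a step with no crossing, $z_t$ and $z_{t+1}$ lie in the same gap of $Y'$ over $\Omega$. That gap is a connected set disjoint from $X$. Hence
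$$\beta(n,r,e)+1\le(\kappa+1)\big(\beta(n-1,O(r),O(e))+1\big),$$
which proves the claim. ∎

**Proof of Lemma 2.** Consider a chart whose minor uses the coordinates $i_1,\dots,i_j$. For each other coordinate $l$, define a vector field by
$$\xi_lf=\det\frac{\partial(g_1,\dots,g_j,f)}{\partial(z_{i_1},\dots,z_{i_j},z_l)}.$$
It annihilates each $g_i$, so it is tangent to $M_\nu$. The coordinates $z_l$ are local coordinates on $M_\nu$, and in them $\xi_l=J\,\partial/\partial z_l$. For a multi-index $\alpha$, let $\xi^\alpha$ be the corresponding product in a fixed order.

Suppose $f|_{M_\nu}$ has finite order $\rho$ at $z$. Then $\xi^\alpha f(z)=0$ for all $|\alpha|<\rho$, and $\xi^\alpha f(z)\ne0$ for some $|\alpha|=\rho$. Moreover, $f$ has order $\rho$ along a generic constant linear combination of the $\xi_l$. Fact 2 therefore bounds $\rho$ in terms of the format.

*Construction.* We build a tree of charts. The root has $j=0$ and $J=1$. At a node $\nu$, choose for each unstable component one *witness*: a function $f$ of the form $F$ or $g_i\circ\sigma$ that does not vanish identically on it. Let $\mu$ be the above bound on finite orders of witnesses.

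Put into $\mathcal G$ the functions $g_i$ and $J$, and all $\xi^\alpha f$ with $f$ a witness and $|\alpha|\le\mu$. The children of $\nu$ are the charts $(g_1,\dots,g_j,\xi^\alpha f)$ with minor $\xi_l\xi^\alpha f$, for all such $f,\alpha$ and all remaining coordinates $l$. The tree has depth at most $n$.

*Size.* Suppose $\nu$ has format $(r_j,e_j)$, starting from $(r_0,e_0)=(r,e)$. Applying Fact 1 with the extra equation $yJ=1$ shows that $M_\nu$ has at most $2^{O(r_je_j)}$ components. Also $\mu\le2^{O(r_je_j)}$.

An application of $\xi_l$ adds at most $2^{O(e_j)}$ to the degree and does not lengthen the joint chain of the chart and the witness. So the node contributes at most $2^{O(nr_je_j)}$ functions and children, of format $(O(r_j),O(r_je_j))$. Iterating gives the stated bounds.

*The property.* Take a deepest node $\nu$ with $z\in M_\nu$. Suppose the component of $z$ is unstable, with witness $f$. The hypotheses give $f(z)=0$, so by analyticity $f|_{M_\nu}$ has order $1\le\rho\le\mu$ at $z$. Then $\xi^\alpha f(z)=0$ and $\xi_l\xi^\alpha f(z)\neq0$ for some $l$ and some $|\alpha|=\rho-1$. Thus $z$ belongs to a child, a contradiction.

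So the component of $z$ is stable, and $\xi^\alpha f(z)=0$ for all witnesses $f$ at $\nu$ and all $\alpha$. If $P(z')=P(z)$, then $z'\in M_\nu$ and every witness has order greater than $\mu$ at $z'$. Every witness therefore vanishes identically on the component of $z'$, which must be stable. ∎

For a component $C$ of $M_\nu$, let $I(C)$ be the set of Pfaffian functions vanishing on it. We will use the following observation. If $\tau$ is positive triangular, all $g_i\circ\tau$ lie in $I(C)$, and $\tau(C)$ meets a component $C'$, then
$$f\in I(C')\iff f\circ\tau\in I(C).\tag{3}$$
Indeed, near a common point, the manifold $\tau(C)$ is contained in $C'$ and has the same dimension. The two share a relatively open set, and analytic continuation gives (3).

**Proof of Lemma 3.** Apply Lemma 2 with $\mathcal F=\{F\}$ and $\Sigma=\{\sigma\}$. Let $\kappa\ge1$ bound the number of components there. By Lemma 1, applied to each member of $\mathcal G$, the set $P(\sigma^tz)$ changes at most $\beta\le\mathcal B$ times.

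Suppose $F$ vanishes at $(\beta+1)(\kappa+1)$ consecutive orbit points. Among them are $\kappa+1$ consecutive points with the same set $P$. By Lemma 2 they lie in stable components $C_0,\dots,C_\kappa$ of one chart. By (3),
$$f\in I(C_{i+1})\iff f\circ\sigma\in I(C_i).$$
Two of these components coincide, say $C_i=C_{i+p}$. Hence the condition $F\circ\sigma^t\in I(C_i)$ is $p$-periodic in $t\in\mathbb Z$. It holds for $0\le t<p$, because $F\in I(C_{i+t})$. So $F$ vanishes on the whole orbit.

Otherwise every run of zeros has length at most $\mathcal B$. By Lemma 1 there are at most $\mathcal B$ runs. ∎

**Proof of Lemma 4.** Take $\mathcal G$ from Lemma 2. Let $\beta\le\mathcal B$ be the bound of Lemma 3 for members of $\mathcal G$ and $\Sigma$.

*Step 1: Descent.* Start at $z=z_0$. Suppose some $g\in P(z)$ is not identically zero on the $\sigma$-orbit of $z$, for some $\sigma\in\Sigma$. Choose $0\le t\le|\mathcal G|\beta$ such that the only members of $\mathcal G$ vanishing at $\sigma^tz$ are those vanishing on that whole orbit. Then $P(\sigma^tz)\subsetneq P(z)$, and we replace $z$ by $\sigma^tz$.

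This process stops after at most $T=|\mathcal G|^2\beta$ applications of members of $\Sigma$. At the final point $z$, every member of $P(z)$ vanishes on every $\sigma$-orbit of $z$. All of $\mathcal F$ vanishes at $z$ by hypothesis. Lemma 2 now gives a chart $\nu$ and a stable component $C\ni z$.

*Step 2: Invariance.* Fix $\sigma\in\Sigma$. By Lemma 3, $P(\sigma^tz)=P(z)$ for all large $t$, so $\sigma^tz$ lies in a stable component $C_t$ of $M_\nu$. Restrict to $t$ so large that each $C_t$ is visited infinitely often.

If $f\in I(C_t)$, then every $\xi^\alpha f$ vanishes at infinitely many orbit points. By Lemma 3 it vanishes at all of them. Thus $f\in I(C_{t'})$ for every such $t'$. So $I(C_t)$ equals a fixed set $Q$ for all large $t$, and (3) gives
$$f\in Q\iff f\circ\sigma\in Q.$$

In particular, each $g_i\circ\sigma^{-t}$ lies in $Q=I(C_t)$. Since $\sigma^{-t}(C_t)$ contains $z$, we may apply (3) with $\tau=\sigma^{-t}$. This gives $I(C)=Q$.

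Hence $I(C)$ is invariant under $\sigma^{\pm1}$ for every $\sigma\in\Sigma$, and it contains $\mathcal F$. So $\mathcal F$ vanishes on the group orbit of $z$, which is also the group orbit of $z_0$. ∎

**Proof of Theorem 1.** Let $m\le s$ be the larger of the two values of $kw$, and let $h_t\in\mathbb R^n$ be the joint state of the two stacks.

*Step 1: Removing the convolution buffers.* Let $t\ge m$. Fix the last $m$ tokens $\lambda$ and the next token $x$. In either stack, the inputs $U^l_j$ for
$$t+1-(k-l+1)w\le j\le t+1$$
are smooth programs in $h_t^1,\dots,h_t^{l-1}$. For $l=1$ they are constants. To pass from $l$ to $l+1$, run (1) one step forward from $h^l_t$ and as many steps backward as needed, then apply $o^l$. Running backward is possible because $1/a=\exp(-\log a)$.

So $h_{t+1}=\tau_{\lambda,x}(h_t)$ for a positive triangular map $\tau_{\lambda,x}$, and the difference of the outputs at time $t+1$ is a function $F_{\lambda,x}(h_t)$. Both are programs of size $O(s^2)$. Write $\tau_{\lambda,\mathbf x}$ for the composite map that reads a word $\mathbf x$ after the window $\lambda$.

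*Step 2: Reduction to a group.* Fix $\omega\in V^m$ and let $z_0$ be the state after input $\omega$. Put
$$\Sigma=\{\tau_{\omega,\mathbf x\omega}:|\mathbf x|\le m+1\},$$
and let $\Gamma$ be the group it generates. Let $\mathcal F$ consist of the coordinates of all maps $F_{\lambda,x}\circ\tau_{\omega,\lambda}$. Members of $\Sigma$ and $\mathcal F$ have format $(O(s^3),O(s^3))$.

If $|\mathbf x|\ge m$ and $\mathbf x$ ends in $\lambda\in V^m$, then
$$\tau_{\omega,\mathbf x}\in\tau_{\omega,\lambda}\Gamma.\tag{4}$$
This is trivial when $|\mathbf x|=m$. For the inductive step, append $x$ and let $\lambda'$ be the new window. Then $\tau_{\omega,\mathbf xx}\in\tau_{\omega,\lambda x}\Gamma$. Both $\tau_{\lambda',\omega}\tau_{\omega,\lambda x}$ and $\tau_{\lambda',\omega}\tau_{\omega,\lambda'}$ belong to $\Sigma$. Hence $\tau_{\omega,\lambda x}\Gamma=\tau_{\omega,\lambda'}\Gamma$, proving (4).

*Step 3: Conclusion.* Take $T$ from Lemma 4. If $\gamma$ is a product of at most $T$ members of $\Sigma$ and $F\in\mathcal F$, then $F(\gamma z_0)$ is an output difference on a sequence of length at most
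$$(T+1)(2m+1)\le2^{2^{O(n^2+n\log s)}}.$$
It is therefore zero. By Lemma 4, $\mathcal F$ vanishes on $\Gamma z_0$. By (4), the stacks agree on every sequence longer than $2m$ that begins with $\omega$. The word $\omega$ was arbitrary, and shorter sequences are covered by the hypothesis. ∎

### A.3 Vanishing Gates

A *counter program* has nondeterministic control flow and counters in $\mathbb N$. Its instructions are increment, reset to zero, and decrement. Decrementing a zero counter aborts the run. A run is *accepting* if it reaches the end of the program. The next lemma is a version of Schnoebelen's construction, included for completeness.

**Lemma 5.** *There is a program with $m+2$ counters and $O(m^2)$ instructions that begins by resetting all counters, has an accepting run, and has no accepting run shorter than $\mathrm{Ack}(m)$.*

**Proof.** Use counters $c_0,\dots,c_m,y$ and the potential
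$$\Psi=\alpha_m^{c_m}\circ\dots\circ\alpha_0^{c_0}(y).$$
Each $\alpha_i$ is strictly increasing with $\alpha_i(y)>y$, so $\Psi$ is increasing in every counter. Define the following routines for $0\le i<m$, where a star means any number of repetitions.

- $F_0$: dec $c_0$; inc $y$.
- $F_{i+1}$: reset $c_0,\dots,c_i$; dec $c_{i+1}$; (dec $y$; inc $c_i$)\*; reset $y$; inc $y$; inc $c_i$.
- $B_0$: dec $y$; inc $c_0$.
- $B_{i+1}$: reset $c_0,\dots,c_{i-1}$; dec $y$; reset $y$; dec $c_i$; (dec $c_i$; inc $y$)\*; reset $c_i$; inc $c_{i+1}$.

Since $\alpha_{i+1}(y)=\alpha_i^{y+1}(1)$, no routine increases $\Psi$. A routine preserves $\Psi$ if all its resets act on counters that are already zero.

The program resets all counters and sets $c_m=1$, $y=m$. It then runs any sequence of $F$ routines, resets $c_0,\dots,c_m$, and runs any sequence of $B$ routines. Finally it decrements $c_m$ once and $y$ a total of $m$ times.

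The potential starts at $\mathrm{Ack}(m)$, and the final decrements require it to be at least that large. So in an accepting run $y=\Psi=\mathrm{Ack}(m)$ after the middle reset, which takes at least $\mathrm{Ack}(m)$ increments.

For an accepting run, repeatedly apply $F_i$ for the least $i$ with $c_i>0$, running each loop as long as possible. This terminates because $(c_m,\dots,c_0)$ decreases lexicographically. Then undo these routines in reverse order with the $B_i$. ∎

**Proof of Theorem 2.** Take the program of Lemma 5, with $M=m+2$ counters.

*Step 1: Gates.* Let $\Delta_0=p_1(0)=\log2$. Since $p_1'(0)=1/2$, the map $p_1$ is invertible near $0$. Choose a small interval $I\subset(0,\infty)$ around $\Delta_0$, contained in the image of that neighbourhood, such that
$$\gamma(\Delta,\theta):=p_2(\zeta\Delta/\theta)$$
satisfies $|\gamma|\le K$ on $I\times I$. Say that a state cell has *root* $\theta$ if its entry of $A$ is $\zeta/\theta$. Its gate is $\gamma(\Delta,\theta)$, which vanishes exactly when $\Delta=\theta$. All step sizes and roots will lie in $I$, which gives the first assertion.

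*Step 2: Counters.* Choose $\theta_1^+<\theta_1^-<\dots<\theta_M^+<\theta_M^-$ in $I$. Counter $i$ uses two cells $h_i^\pm$ with roots $\theta_i^\pm$ and identical writes. It has value $c$ when $h_i^-\neq0$ and $h_i^+/h_i^-=2^{c+1}$.

A step with no write and $\Delta\ne\theta_i^\pm$ multiplies this ratio by $\rho_i(\Delta)=\gamma(\Delta,\theta_i^+)/\gamma(\Delta,\theta_i^-)$. Define
$$\Phi:\prod_{j=1}^M(\theta_j^+,\theta_j^-)\to\mathbb R^M,\qquad\Phi(\Delta_1,\dots,\Delta_M)_i=\sum_j\log|\rho_i(\Delta_j)|.$$
The term $j=i$ tends to $-\infty$ and $+\infty$ at the two ends of its interval, and the other terms are bounded. By the Poincaré–Miranda theorem, $\Phi$ is onto.

Each instruction can now be realized by $O(M)$ steps.

- To increment or decrement counter $i$, choose step sizes with $\Phi_i=\pm\frac12\log2$ and all other coordinates zero. Apply this sequence twice, which removes the signs.
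- To reset counter $i$, use the steps $\theta_i^+,\theta_i^-$, followed by steps with $\Phi_j=-\log|\rho_j(\theta_i^+)\rho_j(\theta_i^-)|$ for all $j\ne i$. Apply this sequence twice, writing $1$ to both cells of counter $i$ at the last step. Then increment counter $i$.

These sequences preserve all other initialized counters. After a decrement, $h_i^+=h_i^-$ holds exactly when the counter was zero beforehand.

*Step 3: The first block.* Let $V$ contain one token for each step of each instruction, together with `start` and `end`. Thus $|V|=O(m^3)$. Each token specifies a step size and the writes to the counters. The two extra tokens have step size $\Delta_0$ and no writes.

Call a pair $(x',x)$ *legal* if $x$ may follow $x'$ in the control flow. The token `start` precedes the first instruction, `end` follows the last, and nothing may precede `start`. Fix a word $\mathbf x^*$ spelling an accepting run.

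The convolution supplies one-hot encodings of $x_t$ and $x_{t-1}$ as channels. Any function of $x_t$ alone is linear in these, so we can give each token its step size. Index the state by $x'\in V$, and set
$$B_t[x']=1,\qquad C_t[x']=\mathbf 1[x_{t-1}=x'].$$
For each $x\in V$, add two channels $(x,\pm)$ with the same input and with gate branch $Z_t[(x,\pm)]=\mathbf 1[x_t=x]$. Their input is the write to counter $i$ if $x$ ends a decrement of counter $i$, and the constant $1$ otherwise. For $t\ge2$, the output projection can then produce
$$\tau_t=H_t[(x_t,+),x_{t-1}]-H_t[(x_t,-),x_{t-1}].$$

Choose the roots of the two cells $[(x,\pm),x']$ as follows.

- If $(x',x)$ is illegal, use equal roots. Then $\tau_t=0$.
- If it is legal and $x$ ends a decrement of counter $i$, use $\theta_i^\pm$. Then $\tau_t=h_i^+-h_i^-$.
- For the remaining pairs, use roots $\theta_0^\pm$ that make the difference nonzero at every time $t\ge2$ along $\mathbf x^*$. They exist because a cell with constant write $1$ is, at each such time, a nonconstant polynomial in its entry of $A$.

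All writes lie in $\{0,1\}$, so $|\tau_t|\le2/(1-K)$ on every input.

*Step 4: The second block.* This block receives $\tau_t$, and it receives the token through the skip connection. Give it step size $p_1(\varepsilon\tau_t)$. For small $\varepsilon>0$, this lies in $I$ and equals $\Delta_0$ exactly when $\tau_t=0$. One cell with root $\Delta_0$ computes
$$G_t=\gamma\big(p_1(\varepsilon\tau_t),\Delta_0\big)\,G_{t-1}+\mathbf 1[x_t=\texttt{start}].$$
Using the gate branch, output $\mathbf 1[x_t=\texttt{end}]\,G_t$.

Every occurrence of `start` sets $G_t=1$. So the output is nonzero exactly when the word ends in `end`, contains `start`, and has $\tau_t\ne0$ at every position after the last `start`. In that case the suffix follows the control flow, initializes all counters and never decrements a zero counter. It spells an accepting run, so its length is at least $\mathrm{Ack}(m)$. On $\mathbf x^*$ the output is nonzero. ∎

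## B Limitations

The results concern exact agreement in real arithmetic. They give no guarantee for approximate agreement, finite precision or gradient-based training. In Theorem 2, contraction makes the nonzero output extremely small unless the output weight is scaled up, and the gates take both signs. We do not prove a matching lower bound for Theorem 1, and whether a singly exponential length suffices for positive gates remains open.
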